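# Tight Approximation of the Symmetric Balanced Traveling Salesman Problem under the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a symmetric cost matrix satisfies the triangle inequality and admits a tour with all edge costs in an interval $[L,U]$. We show how to find, in polynomial time, a tour with all edge costs in $[L/2,2U]$. Unless P=NP, neither factor can be improved, even if the other requirement is dropped. Hence the best possible guarantees for the *bottleneck* and *maximum scatter* traveling salesman problems can be met by a single tour.

For positive costs, it follows that the approximation threshold for minimizing the ratio of the largest to the smallest edge cost is exactly 4. For minimizing their difference, which is the *balanced traveling salesman problem*, no multiplicative guarantee is possible unless P=NP, and we obtain the best possible additive term. This answers, for symmetric costs, a question from LaRusic's 2010 thesis. The results extend to the $\tau$-triangle inequality for $\tau>1/2$, where the threshold for the ratio is $4\tau^2$. The main ingredient is a Fleischner-type theorem for biconnected factor-critical graphs in which the tour must also avoid all short edges.

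## 1 Introduction

Some salesmen cannot bear a long drive, and others cannot afford to be seen in two nearby towns in succession. Each has had a best possible approximation algorithm for decades. Our subject is the salesman with both complaints, who wants every leg of his journey to be of about the same length. We show that he can have both guarantees at no extra loss.

### 1.1 Problem Definitions

Let $V$ be a set of $n\ge 3$ vertices, with a nonnegative rational cost $c_{ij}=c_{ji}$ for each pair. For a rational $\tau\ge 1/2$, the costs satisfy the *$\tau$-triangle inequality* if

$$c_{ij}\le \tau(c_{ik}+c_{kj})\quad\text{for all distinct } i,j,k. \tag{1.1}$$

The usual triangle inequality is the case $\tau=1$. Throughout the paper, costs are symmetric and satisfy (1.1).

For a tour (Hamiltonian cycle) $H$, let $\max(H)$ and $\min(H)$ be its largest and smallest edge costs. We consider four objectives.

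- The *bottleneck TSP* (BTSP) minimizes $\max(H)$.
- The *maximum scatter TSP* (MSTSP) maximizes $\min(H)$.
- The *Balanced TSP* minimizes $\max(H)-\min(H)$.
- The *Ratio-Balanced TSP*, defined for positive costs, minimizes $\max(H)/\min(H)$. It is the Balanced TSP on a logarithmic scale.

For $0\le L\le U$, let $G[L,U]$ be the graph on $V$ whose edges are the pairs with cost in $[L,U]$. Each of the four problems asks for the best interval that makes this graph Hamiltonian.

### 1.2 Problem Complexity and Previous Work

Under the triangle inequality, Parker and Rardin [15] and Doroshko and Sarvanov [4] gave a 2-approximation for the BTSP. It rests on Fleischner's theorem that the square of a biconnected graph is Hamiltonian [5]. Arkin et al. [2] gave a 2-approximation for the MSTSP using Dirac's theorem. Both factors become $2\tau$ under (1.1), and both are best possible unless P=NP [8]. Kozma and Mömke [9] gave an approximation scheme for the MSTSP in metrics of bounded doubling dimension.

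The two methods work against each other. An edge in the square of $G[L,U]$ can be arbitrarily short, while an edge supplied by Dirac's theorem can be as long as the diameter of the instance.

Balanced optimization problems go back to Martello et al. [14]. LaRusic and Punnen [10, 11] introduced the Balanced TSP, motivated by the sequencing of turbine vanes, and developed heuristics and lower bounds for it. LaRusic's thesis [10] closes by asking what performance a polynomial algorithm can guarantee under the triangle inequality. We know of no published guarantee that controls both extremes of a tour.

### 1.3 Contributions of this Paper

**Theorem 1.** *Let symmetric costs satisfy (1.1), and let $0\le L\le U$. A deterministic polynomial-time algorithm either correctly reports that no tour has all its costs in $[L,U]$, or returns a tour with all its costs in $[L/(2\tau),\,2\tau U]$.*

**Theorem 2.** *For symmetric costs satisfying (1.1), the following can be found in polynomial time.*

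*(a) If the costs are positive, a $4\tau^2$-approximate solution to the Ratio-Balanced TSP.*

*(b) A tour whose Balanced TSP objective value is at most*
$$2\tau\cdot OPT+\Big(2\tau-\frac1{2\tau}\Big)L^*,$$
*where $OPT$ is the optimal value and $L^*$ is the smallest cost in an optimal tour.*

**Theorem 3.** *Fix a rational $\tau>1/2$ and assume P$\ne$NP. Neither factor $2\tau$ in Theorem 1 can be reduced, even if the other bound is dropped. The factor $4\tau^2$ in Theorem 2(a) cannot be reduced. The coefficient of $L^*$ in Theorem 2(b) cannot be reduced, however large the coefficient of $OPT$ is made.*

| Problem | Best possible factor | Source |
|---|---|---|
| BTSP | 2 | [4, 15] |
| MSTSP | 2 | [2] |
| Both bounds on one tour | 2 and 2 | Theorems 1 and 3 |
| Ratio-Balanced TSP | 4 | Theorems 2 and 3 |

Table 1.1: Symmetric costs with the triangle inequality, assuming P$\ne$NP.

Our algorithm processes an ear decomposition in reverse, using a vertex of degree two in each ear. This plan comes from the proof of Fleischner's theorem by Alstrup et al. [1], which builds on [7, 16]. It cannot succeed here for all biconnected graphs, because more than half of the vertices of such a graph may lie at one location.

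We therefore use ears of odd length, whose theory is due to Lovász [12, 13] and Frank [6]. Such ears have been applied to minimum-size spanning subgraphs and tours in [3, 17]. Section 2 shows that each odd ear can still be given a vertex of degree two. Section 3 shows how to avoid short edges without lengthening the long ones. Section 4 proves Theorem 3.

## 2 A Necessary Condition for Hamiltonicity

A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching.

**Definition 1.** A graph $G$ on $n$ vertices passes the *ear test* if

- $n$ is odd and $G$ is biconnected and factor-critical, or
- $n$ is even and subdividing some edge of $G$ with one new vertex gives a biconnected factor-critical graph.

The test takes polynomial time. Every Hamiltonian graph passes it, because a graph with a spanning odd cycle is biconnected and factor-critical.

### 2.1 Odd Ear Decompositions

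An *ear* of a subgraph $K$ is either a path that shares exactly its two endpoints, and no edge, with $K$ (an *open* ear), or a cycle that shares exactly one vertex with $K$. The vertices of the ear outside $K$ form its *interior*. An ear is *odd* if it has an odd number of edges. Adding an odd ear preserves factor-criticality [12], and adding an open ear preserves biconnectivity.

An *$r$-decomposition* of a graph $D$ writes $D=P_1\cup\dots\cup P_m$, where $P_1$ is an odd cycle through $r$ and each later $P_i$ is an open odd ear of $P_1\cup\dots\cup P_{i-1}$. We regard $P_1$ as an ear of the single vertex $r$.

Suppose $M$ is a perfect matching of $D-V(K)$. An ear of $K$ is *alternating* if it has at least three edges and these lie alternately outside and inside $M$, the first and last outside. Such an ear is odd, and after it is added, $M$ still matches the remaining vertices perfectly.

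The next lemma is a rooted form of a standard fact [13, Section 5.5].

**Lemma 1.** *Let $D$ be biconnected and factor-critical, let $K$ be a factor-critical subgraph, and let $M$ be a perfect matching of $D-V(K)$. If $h\in V(K)$ has a neighbour outside $K$, then $K$ has an alternating ear with endpoint $h$. If $K$ has more than one vertex, the ear can be chosen open.*

*Proof.* We first show that every edge $hv$ with $v\notin V(K)$ begins an alternating ear. Let $M_h$ be the union of $M$ and a perfect matching of $K-h$, and let $M_v$ be a perfect matching of $D-v$. Their symmetric difference contains an alternating path from $v$ to $h$ that starts with an edge of $M$. No edge of $M_h$ leaves $K$, so this path first reaches $K$ along an edge of $M_v$. Stopping there and adding $hv$ gives the ear.

To find an open ear, we grow a factor-critical graph $W$ that meets $K$ only in $h$, with $W-h$ perfectly matched by edges of $M$ lying in $W$. Initially $W$ is the single vertex $h$. For each $w\in V(W)$, comparing $M$ with a perfect matching of $W-w$ gives an alternating path $Z_w$ of even length from $h$ to $w$ in $W$.

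Choose an edge $wv$ with $w\in V(W)$ and $v\notin V(W)$. If $W$ is just $h$, choose $v\notin V(K)$. Otherwise choose $w\ne h$, which is possible because $h$ is not a cut vertex.

If $v\in V(K)$, then $Z_w$ followed by $wv$ is the required open ear. Otherwise $wv$ begins an alternating ear of $K\cup W$, by the first paragraph. If this ear ends in $K-h$, appending it to $Z_w$ gives the required open ear. If it ends in $W$, we add it to $W$ and repeat. □

Lemma 1 constructs an $r$-decomposition of $D$ in polynomial time, for any $r$: add alternating ears until all vertices are covered, and then add the remaining edges one at a time. In the same way, any $r$-decomposition of a subgraph $K$ extends to one of $D$, provided $D-V(K)$ has a perfect matching.

### 2.2 A Vertex of Degree Two in Every Ear

Call $D$ *minimal* if it is biconnected and factor-critical, and deleting any edge destroys one of these properties. No decomposition of a minimal graph has a single edge as an ear, since that edge could be deleted. In particular, the last ear supplies a vertex of degree two.

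**Lemma 2.** *Let $D$ be minimal and let $r$ have degree two. In any $r$-decomposition of $D$, every ear has an interior vertex of degree two in $D$.*

*Proof.* Suppose not. Over all $r$-decompositions, choose a shortest ear $P=v_0v_1\dots v_\ell$ with no such vertex. Let $K$ be the union of $P$ and the earlier ears. The later ears provide a perfect matching $M$ of $D-V(K)$. Every interior vertex of $P$ is an endpoint of a later ear, so it has a neighbour outside $K$. By the choice of $P$,

$$\text{no proper subpath of } P \text{ avoiding } r \text{ in its interior is an ear of an } r\text{-decomposition of } D. \tag{2.1}$$

Let $Q$ be an open alternating ear of $K$ with an endpoint $v_i$, where $0<i<\ell$. Its other endpoint is not $r$, since $r$ has degree two. We claim that it is a vertex $v_j$ with $j\equiv i\pmod 2$.

- Suppose it lies outside $P$. The vertex $v_i$ splits $P$ into an even part and an odd part. Replace $P$ by two ears: first the even part together with $Q$, and then the odd part.
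- Suppose it is $v_j$ with $j-i$ odd. Reroute $P$ along $Q$, and add the bypassed subpath as the next ear.

In both cases we obtain an $r$-decomposition of $K\cup Q$. It extends to $D$ and contradicts (2.1), which proves the claim.

Such ears $Q$ exist by Lemma 1. Choose one, with endpoints $v_a$ and $v_b$, so that $b-a>0$ is smallest. Since $b-a$ is even, $v_{a+1}$ is an interior vertex of $P$, and it has degree two in $K\cup Q$. It has a neighbour outside $K\cup Q$, as otherwise a third edge at $v_{a+1}$ would be a single-edge ear in an extension of the decomposition of $K\cup Q$. Lemma 1 therefore gives an open alternating ear $Q'$ of $K\cup Q$ starting at $v_{a+1}$.

If $Q'$ ended in the interior of $Q$, we could continue along $Q$, beginning with an edge of $M$, to $v_a$ or $v_b$. This would contradict the claim. So $Q'$ is an ear of $K$, and it ends at some $v_d$ with $d\equiv a+1\pmod 2$. By the choice of $Q$, either $d>b$ or $d<a$.

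If $d>b$, replace $P$ by the three ears
$$v_0\dots v_a\,Q\,v_bv_{b-1}\dots v_{a+1}\,Q'\,v_d\dots v_\ell,\qquad v_b\dots v_d,\qquad v_av_{a+1}.$$
If $d<a$, replace it by
$$v_0\dots v_d\,Q'\,v_{a+1}v_a\,Q\,v_b\dots v_\ell,\qquad v_d\dots v_a,\qquad v_{a+1}\dots v_b.$$
In each case the last two ears are odd. So is the first, because $P\cup Q\cup Q'$ has an odd number of edges. The new decomposition extends to $D$, contradicting (2.1). □

## 3 Approximation Algorithm for the Balanced TSP

Theorem 1 is an immediate consequence of the following result, which we prove in this section.

**Theorem 4.** *Let symmetric costs satisfy (1.1). If $G[L,U]$ passes the ear test, then a tour with all costs in $[L/(2\tau),2\tau U]$ exists and can be found in polynomial time.*

Write $G=G[L,U]$, and let $N(v)$ be the neighbourhood of $v$ in $G$.

If $n$ is odd, delete edges from $G$ to obtain a minimal spanning subgraph $D$, and choose a vertex $r$ of degree two. If $n$ is even, first subdivide an edge as in Definition 1, call the new vertex $r$, and then pass to a minimal spanning subgraph $D$.

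Fix an $r$-decomposition $P_1,\dots,P_m$ of $D$. An edge of an ear that joins two of its interior vertices is an *inner edge*. We process the ears in the order $P_m,\dots,P_1$.

### 3.1 Close Pairs and Good Pairs

Two vertices are *close*, written $u\approx v$, if $u=v$ or $c_{uv}<L/(2\tau)$. This relation need not be transitive. A pair of distinct vertices is *good* if its cost lies in $[L/(2\tau),2\tau U]$. A *good path* is a sequence of distinct vertices in which consecutive pairs are good.

The next lemma is our only use of (1.1) in this section.

**Lemma 3.**

*(a) If $a\approx b$ and $s\in N(b)$, then $as$ is good. In particular, every edge of $G$ is good.*

*(b) If $s,t\in N(v)$, then $s\approx t$ or $st$ is good.*

*(c) If $a\approx v\approx b$ and $s\in N(b)$, then $a\approx s$ or $as$ is good.*

*Proof.* (a) The case $a=b$ holds because $2\tau\ge1$. Otherwise $c_{ab}<L/(2\tau)\le L\le c_{bs}$, so $a\ne s$. By (1.1),
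$$c_{as}\ge c_{bs}/\tau-c_{ab}>L/(2\tau)\quad\text{and}\quad c_{as}\le\tau(c_{ab}+c_{bs})\le2\tau U.$$

(b) If $s\ne t$, then $c_{st}\le 2\tau U$.

(c) We may assume $a\ne b$ and $a\ne s$. Then $c_{ab}\le L$, either by (1.1) or because $v\in\{a,b\}$. Hence $c_{as}\le\tau(L+U)\le2\tau U$. □

We write $\overline P$ for the reverse of a path $P$, and $(P,Q,\dots)$ for concatenation. When one path ends at the vertex where the next begins, that vertex is listed once. Junctions not otherwise explained are good by Lemma 3(a). In set operations, a path or a collection of paths stands for its vertex set.

### 3.2 Beads, Stacks, and Pockets

A *bead* is a good path whose endpoints are adjacent in $G$. One endpoint is its *head* and the other is its *tail*. Any vertex close to the head forms a good pair with the tail.

Each inner edge $uv$ carries two *stacks*, $S_{uv}$ and $S_{vu}$, which are initially empty. The stack $S_{uv}$ is a set of disjoint beads, made of already processed vertices, such that

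$$\text{all heads lie in } N(v)\text{, and } u \text{ and the heads are pairwise close.} \tag{3.1}$$

The beads of a stack, each read from tail to head, form a good path in any order. If $g$ is close to some head, we write $gS_{uv}$ for a good path that starts at $g$, continues with that bead, and then runs through the others. If the stack is empty, $gS_{uv}$ is just $g$. Put

$$A_{uv}=uS_{uv}.$$

The last vertex of $A_{uv}$ is close to $u$ and lies in $N(v)$. When the stack is nonempty, any of its heads can be made the last vertex.

**Lemma 4.** *Let $uv$ be an inner edge, $s\in N(u)$ and $t\in N(v)$, where $u,v,s,t$ are distinct and lie outside $S_{uv}\cup S_{vu}$. The set $\{u,v,s,t\}\cup S_{uv}\cup S_{vu}$ can be partitioned into two good paths with endpoints*

*(i) $\{u,s\}$ and $\{v,t\}$.*

*It can also be partitioned into two good paths with endpoints*

*(ii) either $\{u,t\}$ and $\{v,s\}$, or $\{u,v\}$ and $\{s,t\}$.*

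*Proof.* For (i), use $(A_{uv},s)$ and $(A_{vu},t)$.

For (ii), let $\lambda\in N(v)$ and $\mu\in N(u)$ be the last vertices of $A_{uv}$ and $A_{vu}$. If $\lambda\not\approx t$ and $\mu\not\approx s$, then $(A_{uv},t)$ and $(A_{vu},s)$ are good by Lemma 3(b). If $\lambda\approx t$, then $tS_{uv}$ is defined and ends at a vertex close to $u$, so we use $(tS_{uv},s)$ and $(A_{vu},u)$. The case $\mu\approx s$ is symmetric. □

**Definition 2.** A set $X$ not containing $u$ is a *pocket* of $u$ if both of the following hold.

- **(P1)** For each $s\in N(u)\setminus X$, there is a good path $X[u,s]$ from $u$ to $s$ whose set of internal vertices is $X$.
- **(P2)** There is a good path on $X\cup\{u\}$ that starts at $u$ and ends either in $N(u)$ or at a vertex close to $u$.

The empty set is a pocket of every vertex.

**Lemma 5.** *Let $uv$ be an inner edge.*

*(a) $S_{uv}$ is a pocket of $u$.*

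*(b) If $B$ is a bead with head $v$, disjoint from $u$ and from both stacks, then $B\cup S_{uv}\cup S_{vu}$ is a pocket of $u$.*

*Proof.* For (a), use $(A_{uv},s)$ and $A_{uv}$.

For (b), let $B$ run from $v$ to its tail $t\in N(v)$. Either pair of paths in Lemma 4(ii) combines with $B$ into one path from $u$ to $s$, which gives (P1).

For (P2), let $\lambda$ be the last vertex of $A_{uv}$. If $\lambda\not\approx t$, then $(A_{uv},\overline B,A_{vu})$ is good by Lemma 3(b) and ends in $N(u)$. If $\lambda\approx t$, then $(u,\overline{A_{vu}},B,tS_{uv})$ is good and ends close to $u$. □

### 3.3 Strands

The processed vertices outside the stacks are kept in disjoint good paths called *strands*, each with at least two vertices. A strand has two *ends*, and the vertex at an end is its *terminal*. We maintain three invariants.

**(I1)** Every end is *held* by an unprocessed vertex $v$, and its terminal lies in $N(v)$.

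**(I2)** A vertex holds no end, one end, or both ends of a single strand. In the last case we call that strand the *loop* at the vertex. A vertex holding exactly one end is *odd*, and the other vertices are *even*.

**(I3)** An end held by $v$, with terminal $w$, is of one of two kinds.

- A *rigid* end has a terminal that is *admissible at $v$*. This means that, for each inner edge $uv$, at least one vertex among $u$ and the heads of $S_{uv}$ is not close to $w$. The *tip* of this end is $w$ alone.
- A *flexible* end has as its *tip* a subpath of the strand starting at $w$. It stores a second ordering of the tip as a good path, with the same last vertex and with first vertex in $N(w)$.

We also require the two tips of a strand to be disjoint, so that their orderings can be chosen independently. Adding beads to stacks preserves admissibility.

An end *accepts* a vertex $s$ outside its strand if $s$ forms a good pair with the first vertex of one of its orderings. We may then attach $s$ to the strand at that end. Lemma 3 gives the following facts.

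- **(E1)** An end held by $v$ accepts every vertex close to $v$.
- **(E2)** A flexible end held by $v$ accepts every $s\in N(v)$. Use the first ordering if $s\not\approx w$, and the second if $s\approx w$.
- **(E3)** For each inner edge $uv$, an end held by $v$ accepts $u$ or some head of $S_{uv}$. If the stack is nonempty and no head is accepted, then the end is rigid and its terminal is close to every head.

To *deposit* a new end at $v$, we assign it to $v$. If $v$ already holds an end of a different strand, we join the new end to one such end, which restores (I2). By (E2) and Lemma 3(b), this is possible whenever the new end is flexible, or its terminal is not close to the terminal of any rigid end held by $v$.

**Lemma 6.** *For each inner edge $uv$, there is a good path $A^+_{uv}$ that starts at $u$, ends in $N(v)$, and consists of $u$, $S_{uv}$, and the loop at $v$ if there is one.*

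*Proof.* If there is no loop, take $A_{uv}$. Otherwise let $Z$ be the loop. If the stack is empty, or some end of $Z$ accepts a head, then by (E3) we can use $(A_{uv},Z)$, suitably ordered. In the remaining case, both ends accept $u$ and both terminals are close to every head. Use $(u,Z,wS_{uv})$, where $w$ is the last vertex of $Z$. □

### 3.4 Processing Two Vertices

An odd ear has an even number of interior vertices, so we can handle them in pairs. This lemma is the central step of the algorithm.

**Lemma 7.** *Let $xy$ be an inner edge, and let $X$ be a pocket of $y$ that is disjoint from $x$, from the two stacks of $xy$, and from the strands. Let $Y$ consist of $x$, $y$, $X$, $S_{xy}$, $S_{yx}$, and any loops at $x$ and $y$.*

*(a) If $x$ and $y$ are even, then $Y$ is the vertex set of a bead with head $x$.*

*(b) If exactly one of them is odd, then the end it holds can be extended through exactly $Y$ in two ways: one with new terminal $x$, and one with new terminal in $N(x)$.*

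*(c) If both are odd, then the end held by $y$ can be extended through exactly $Y$ with new terminal $x$.*

*Proof.* We list each extension starting from its new terminal. A final symbol $e$ means that the path continues into the strand at the end $e$, using a suitable ordering of its tip.

Let $Q=A^+_{yx}$, which runs from $y$ to a vertex of $N(x)$.

*Case 1: $y$ is odd.* Let $y$ hold the end $e$, with terminal $w$. The extension
$$(A_{xy},\ \overline Q,\ X[y,w])$$
starts at $x$. This proves (c) and gives the first extension in (b).

For the second extension, apply (E3). If $e$ accepts a head of $S_{xy}$, make that head the last vertex of $A_{xy}$ and use
$$(\overline Q,\ X[y,x],\ A_{xy},\ e).$$
Otherwise $e$ accepts $x$. Let $\lambda\in N(y)$ be the last vertex of $A_{xy}$, and use
$$(\overline Q,\ X[y,\lambda],\ \overline{A_{xy}},\ e).$$

*Case 2: $y$ is even.* Let $s\in N(y)$ be the last vertex of $A^+_{xy}$. Then
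$$R=(A^+_{xy},\ \overline{X[y,s]})$$
is a good path from $x$ to $y$. If $x$ is even, $(R,Q)$ is the bead required in (a).

Suppose instead that $x$ is odd and holds the end $e$, with terminal $w$. The extension $(\overline Q,\overline R,w)$ starts in $N(x)$. It remains to find one that starts at $x$.

There is a good path $B$ that starts at $y$, consists of $y$, $X$ and any loop at $y$, and ends at a vertex $h$ with $h\in N(y)$ or $h\approx y$. If there is no loop, this is (P2). Otherwise, reach one terminal of the loop by (P1) and follow the loop to its other terminal.

If $h\in N(y)$, then $B$ is a bead with head $y$. By Lemma 5(b), $Y\setminus\{x\}$ is a pocket of $x$, and (P1) gives the extension from $x$ to $w$.

Now let $h\approx y$. The last vertex of $A_{xy}$ lies in $N(y)$, so it may be followed by $y$, by $h$, or by any head of $S_{yx}$. If $S_{yx}$ is empty, or $e$ accepts one of its heads, order $A_{yx}$ accordingly and use
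$$(A_{xy},\ \overline B,\ A_{yx},\ e).$$

Otherwise, by (E3), the pair $yw$ is good and $w$ is close to every head of $S_{yx}$. Fix a bead of this stack, with head $b$ and tail $b'$. Since $h\approx y\approx b$, Lemma 3(c) leaves two possibilities.

- The pair $b'h$ is good. Arrange the beads of $S_{yx}$, each from head to tail, into a good path $T$ ending at $b'$. Use $(A_{xy},T,\overline B,w)$.
- We have $b'\approx h$, so $hb$ is good. Arrange the beads, each from head to tail, into a good path $T$ starting at $b$. Use $(A_{xy},B,T,w)$. The last junction is good because $w$ is close to the head of the last bead. □

### 3.5 Processing an Ear

Let the current ear be $p,v_1,\dots,v_{2k},q$. To *consume* a subpath of its interior is to incorporate its vertices, and the stacks of its edges, into the strands. All ends held by these vertices must be used up, all other existing ends must be left unchanged, and no cycle may be formed. The next two lemmas state exactly what is left over.

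**Lemma 8.** *Let $u_1,\dots,u_{2j}$, with $j\ge1$, be the first $2j$ interior vertices of the current ear, read from either side. Let $X$ be a pocket of $u_{2j}$, disjoint from these vertices, the stacks between them, and the strands. This subpath can be consumed together with $X$, with the following outcome.*

*(a) If it holds an odd number of ends, one new end arises. It is flexible and has terminal $u_1$.*

*(b) If it holds an even number of ends, no new end arises, but one bead with head $u_1$ may be left over.*

*Proof.* We use induction on $j$. Apply Lemma 7 to $x=u_{2j-1}$ and $y=u_{2j}$. There are three outcomes.

1. Both vertices are even, or both are odd and hold the two ends of one strand. We obtain a bead with head $x$. In the second situation the bead is the whole extended strand, whose other terminal lies in $N(x)$.
2. Both are odd and hold ends of different strands. One strand now has terminal $x$, and we will join it to the end held by $x$.
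3. Exactly one is odd. We obtain a flexible end with terminal $x$. Its tip consists of $Y$ and the old tip, and its two orderings are given by Lemma 7(b).

If $j=1$, make the join in outcome 2 using (E1), and we are done. Otherwise let $z=u_{2j-2}$. We must also account for the two stacks of the edge $xz$.

In outcome 1, the bead and these two stacks form a pocket of $z$ by Lemma 5(b).

In outcome 2, continue the strand from $x$ along $A_{xz}$. It now ends close to $x$, so by (E1) we can join it to the end held by $x$. Take $S_{zx}$ as the pocket of $z$, by Lemma 5(a).

In outcome 3, we first absorb $S_{xz}$ if it is nonempty. Fix one of its beads, with head $a\in N(z)$ and tail $a'$.

- Extend the first ordering from $x$ along $A_{xz}$, ordered so that the new terminal is $a$.
- Put the beads in front of the second ordering, each from tail to head, starting at $a'$. The junction is good because the second ordering starts in $N(x)$ and all heads are close to $x$.

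Since $a'\in N(a)$, the end is still flexible. Whether or not the stack was empty, we now deposit the end at $z$ and take $S_{zx}$ as the pocket of $z$.

In every outcome, the number of ends now held by $u_1,\dots,u_{2j-2}$ has the same parity as the number originally held by $u_1,\dots,u_{2j}$. The induction hypothesis completes the proof. □

**Lemma 9.** *If $v_1,\dots,v_{2k}$ hold an even number of ends, they can be consumed so that no bead is left over and exactly two new ends arise, with terminals $v_1$ and $v_{2k}$. These new terminals are not claimed to be admissible.*

*Proof.* Suppose first that $v_1,\dots,v_{2j}$ hold an odd number of ends for some $j$. Then so do $v_{2k},\dots,v_{2j+1}$. Apply Lemma 8(a) to these two subpaths, with the two stacks of the edge $v_{2j}v_{2j+1}$ as their pockets.

Otherwise, in each pair $v_{2i-1},v_{2i}$ both vertices are even or both are odd. In the latter case, call the edge between them *special*.

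By Lemma 2, the ear has an interior vertex $f$ of degree two in $D$. Before an ear is processed, its vertices receive ends only as endpoints of later ears, so $f$ holds no end. Orient the inner edges of the ear toward $f$. For each nonspecial edge, oriented from $u$ to $v$, take the good path
$$(A_{uv},\ \overline{A^+_{vu}}).$$
It joins $u$ to $v$, and it covers both stacks of the edge and any loop at $u$. A vertex with a loop differs from $f$ and lies on no special edge, so every loop is covered exactly once.

Now treat the special edges $xy=v_{2i-1}v_{2i}$ in increasing order of $i$. Let $s$ and $t$ be the terminals of the ends held by $x$ and $y$. The vertices $x,y,s,t$ are endpoints of the disjoint paths built so far, and Lemma 4 offers two different ways to pair them.

The path containing $y$ runs forward to the next special edge or to $v_{2k}$, so it contains none of $x,s,t$. Hence at most one pair among the four vertices already lies on a common path. Only a pairing containing that pair can create a cycle. Two different pairings have no pair in common, so one of the two offered creates no cycle, and we use it.

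At the end, all ends held by the interior have been used, and the only new terminals are $v_1$ and $v_{2k}$. □

### 3.6 The Algorithm

Say that $v_1$ is *blocked at $p$* if it is not admissible at $p$, or it is close to the terminal of a rigid end held by $p$. Define in the same way when $v_{2k}$ is blocked at $q$.

---

**Algorithm 3.1:** BalancedTour$(c,\tau,L,U)$

**Input:** Symmetric costs satisfying (1.1), such that $G[L,U]$ passes the ear test.

**Output:** A tour with all costs in $[L/(2\tau),2\tau U]$.

1. Construct $D$, $r$ and $P_1,\dots,P_m$. Start with no strands and with all stacks empty.
2. For $i=m,\dots,2$, write $P_i=p,v_1,\dots,v_{2k},q$ and apply the first rule that fits.
   - (a) *The interior holds an odd number of ends.* Apply Lemma 8(a) to $v_1,\dots,v_{2k}$ with the empty pocket. Deposit the new end at $p$.
   - (b) *The vertex $v_1$ is blocked at $p$.* Apply Lemma 8(b) to $v_1,\dots,v_{2k}$ with the empty pocket. If a bead is left over, place it as follows.
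     - If $v_1$ is not admissible at $p$, add the bead to a stack $S_{up}$ that witnesses this.
     - Otherwise, join its tail to a rigid end held by $p$ whose terminal is close to $v_1$. This end stays rigid, with new terminal $v_1$.
   - (c) *The vertex $v_{2k}$ is blocked at $q$.* Proceed as in (b) with the ear reversed.
   - (d) *Otherwise.* Apply Lemma 9, and deposit the two new ends at $p$ and $q$ as rigid ends.
3. Apply Lemma 9 to $P_1$. Close the resulting path through $r$ if $n$ is odd, and by the edge joining its endpoints if $n$ is even.

---

*Proof of Theorem 4.* We show that after each iteration of step 2, conditions (3.1) and (I1)–(I3) hold, and the strands and stacks partition the processed vertices. Lemmas 8 and 9 account for everything except the new ends and the leftover bead, which we now check.

In rule (a), the new end is flexible and has terminal $v_1\in N(p)$, so it can be deposited.

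In rule (b), the head of the bead is $v_1\in N(p)$. If $v_1$ is not admissible, then for some inner edge $up$ it is close to $u$ and to every head of $S_{up}$. Adding the bead to this stack preserves (3.1). If $v_1$ is admissible, then it is close to the terminal $w$ of a rigid end held by $p$, and Lemma 8 has left that end unchanged. The tail of the bead forms a good pair with $w$, and the new terminal $v_1$ is admissible. Rule (c) is symmetric.

In rule (d), neither terminal is blocked. Thus both are admissible and, since $p\ne q$, both ends can be deposited.

The vertex $r$ has degree two, so it is not an endpoint of $P_2,\dots,P_m$. When step 3 begins, every end is therefore held by an interior vertex of $P_1$, and the number of ends is even. Lemma 9 produces disjoint good paths that cover $V(D)\setminus\{r\}$ and have only two ends in total. They form a single path, whose endpoints are the two neighbours of $r$.

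If $n$ is odd, both edges at $r$ belong to $G$. If $n$ is even, the two endpoints are joined by the edge of $G$ that was subdivided. In either case we obtain a tour on $V$ all of whose edges are good.

Step 1 requires polynomially many matching and connectivity computations. The remaining steps make $O(n)$ applications of the explicit constructions above. Each handles paths on at most $n$ vertices, and each end stores at most two orderings. The running time is therefore polynomial. □

*Proof of Theorem 1.* If $G[L,U]$ fails the ear test, it is not Hamiltonian. Otherwise apply Theorem 4. □

*Proof of Theorem 2.* Apply Theorem 1 to every pair $L\le U$ of edge costs, and keep the best tour found. Let $L^*$ and $U^*$ be the smallest and largest costs in an optimal tour. The run on this pair returns a tour $H$ with $\min(H)\ge L^*/(2\tau)$ and $\max(H)\le2\tau U^*$. Thus, for positive costs, $\max(H)/\min(H)\le4\tau^2U^*/L^*$. In all cases,
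$$\max(H)-\min(H)\le2\tau(U^*-L^*)+\Big(2\tau-\frac1{2\tau}\Big)L^*. \qquad\square$$

The proof also gives a lower bound with a guarantee. For positive costs, let $\beta$ be the least value of $U/L$ for which $G[L,U]$ passes the ear test. Then $\beta$ can be computed in polynomial time, and the optimal Ratio-Balanced TSP value lies in $[\beta,4\tau^2\beta]$.

## 4 Limits on Approximation

The one-sided hardness results are known [2, 8, 15]. To show that the two losses multiply, we force both to occur in one instance.

**Lemma 10.** *Fix a rational $\tau>1/2$. For symmetric costs in $\{1/(2\tau),1,2\tau\}$ satisfying (1.1), it is NP-hard to distinguish between the following cases.*

*(i) Some tour has all costs equal to 1.*

*(ii) Every tour contains both an edge of cost $1/(2\tau)$ and an edge of cost $2\tau$.*

*Proof.* We reduce from deciding whether a graph $F$ on $k\ge3$ vertices has a Hamiltonian path between given vertices $s$ and $t$.

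Let $A$ be a copy of $F$. Let $B$ consist of further copies $F_1,\dots,F_{2k+1}$, together with the edges $t_is_{i+1}$. Define costs as follows.

- Within $A$, edges cost 1 and nonedges cost $2\tau$.
- Within $B$, edges cost 1 and nonedges cost $1/(2\tau)$.
- A pair $a\in A$, $b\in B$ costs 1 if $a\in\{s,t\}$, and $2\tau$ otherwise.

A triangle with at most one vertex in $B$ has all costs in $[1,2\tau]$, and a triangle inside $B$ has all costs in $[1/(2\tau),1]$. Both satisfy (1.1). Any other triangle has costs $d,d,d'$, with $d\in\{1,2\tau\}$ and $1/(2\tau)\le d'\le1$. Here $d'\le2\tau d$, and $\tau(d+d')\ge\tau d+1/2\ge d$ for both values of $d$. So (1.1) holds.

If $F$ has the required path, follow it in $A$ and then in $F_1,\dots,F_{2k+1}$. This gives case (i). We show that if (ii) fails, then $F$ has the required path.

Suppose a tour has no edge of cost $2\tau$. Deleting $s$ and $t$ leaves at most two paths, neither of which meets both $A$ and $B$. There are therefore exactly two, and one covers $A\setminus\{s,t\}$. With $s$ and $t$, it forms a Hamiltonian path of $F$.

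Suppose a tour has no edge of cost $1/(2\tau)$. Deleting $A$ leaves at most $k$ paths that cover $B$ and use only edges of $B$. Some copy $F_i$ contains none of their at most $2k$ endpoints. At most two edges of $B$ leave $F_i$, one at $s_i$ and one at $t_i$. Hence a single path covers $F_i$ from $s_i$ to $t_i$. □

*Proof of Theorem 3.* Each claimed improvement would distinguish the two cases of Lemma 10.

With $L=U=1$, improving either factor in Theorem 1 would yield, in case (i), a tour that avoids one of the two extreme costs. No such tour exists in case (ii).

The optimal ratio is 1 in case (i) and $4\tau^2$ in case (ii).

For the difference, case (i) has $OPT=0$. It also has $L^*=1$, because every tour has an edge between $A$ and $B$, of cost at least 1, and an edge inside $B$, of cost at most 1. In case (ii), every tour has difference $2\tau-1/(2\tau)$. □

## 5 Conclusions

For symmetric costs satisfying the $\tau$-triangle inequality, bounding the edge costs of a tour from both sides requires no larger approximation factors than bounding them from one side. This determines the approximation threshold of the Ratio-Balanced TSP and the best additive term for the Balanced TSP.

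Two questions remain. LaRusic's lower bound [10] checks only that $G[L,U]$ is biconnected and has a cycle cover, and we do not know whether these weaker conditions already imply the conclusion of Theorem 4. We also do not know whether the tour of Theorem 1 can have total length within a constant factor of the shortest tour in $G[L,U]$.
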